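\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_2}

\begin{document}
\title{Permutation-Based SC Decoding of Polar Codes Can Match Maximum Likelihood at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation-based successive cancellation (PSC) decoding runs independent successive cancellation (SC) decoders on permuted copies of the received word. The affine automorphisms available to it are completely known, but the evidence that it reaches maximum-likelihood (ML) performance has been numerical. We settle this question at high SNR for decreasing monomial codes of length $N$ on the binary-input Gaussian channel. One set of $O(\log^3N)$ linear permutations, the same for all these codes, gives $1+o(1)$ times the ML block error probability once the SNR exceeds a large constant times $\log N$. For Reed-Muller (RM) codes these permutations are automorphisms; for other codes a branch may decode a monomial supercode. If only affine automorphisms are allowed, we find the best limiting ratio to ML in closed form and determine when it is one. For RM codes of rate near $1/2$, affine permutations need an SNR of order $\log N$, and $N^{1/5}$ stage permutations do not suffice. For codes of fixed degree on any erasure channel, a bounded number of branches attains any given fraction below one of the ML error exponent.
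\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve capacity under SC decoding, but at finite length this decoder is far from ML. List decoding \cite{tal} narrows the gap at the cost of sorting paths during decoding. PSC decoding avoids the sorting: its branches run separately and are compared only at the end. The permutations may reorder the stages of the factor graph \cite{dumer,hussami,kamenev}, or they may be automorphisms, as in automorphism ensemble (AE) decoding \cite{ae}. Simulations often show AE decoding close to ML.

Theory has concentrated on which permutations exist. Decreasing monomial codes, which include RM codes and polar codes that follow the usual partial order, are invariant under the lower-triangular affine (LTA) group \cite{bardet}. Geiselhart \emph{et al.} enlarged it to a block lower-triangular affine (BLTA) group \cite{blta}, and Li \emph{et al.} proved that there are no further affine automorphisms \cite{li}. The affine automorphisms that commute with SC decoding were determined in \cite{ae,bioglio,ye}. Ivanov and Urbanke found conflicts between symmetry and SC-type decoding \cite{iu1,iu2}. Non-affine automorphisms, which we do not use, are studied in \cite{ma}.

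These results count distinct decoders, but do not give the error probability of an ensemble. For a single recursive decoder, error exponents are known \cite{burnashev}. It is also classical that a multistage decoder can keep the minimum distance and still have a larger error coefficient than ML \cite{forney}. We are not aware of a proof that permutations remove this loss.

In this paper, we show that the error coefficient of an affine ensemble on the Gaussian channel counts the error patterns shared by all branches (Theorem~\ref{coef}). For an RM code of order $r$, length $2^n$ and distance $d$, one SC decoder has coefficient at least $2^{rd}$, while ML has at most $2^{n^2+n}$. Our main result is that $O(n^3)$ branches close this gap for every decreasing monomial code, uniformly for SNR above a constant times $n$ (Theorem~\ref{main}). In general this requires permutations outside the group of \cite{li}, and Theorem~\ref{aut} gives the exact loss from staying inside it. Theorem~\ref{lim} limits possible improvements, and Theorem~\ref{bec} treats the erasure channel. Section II gives the background, Section III the theorems and proofs, and Section IV the conclusions.

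\section{Background}
\subsection{Polar Codes as Decreasing Monomial Codes}
Let $N=2^n$ with $n\ge1$. We view words as functions on $\F^n$ and identify them with their supports. We also identify the monomial $x_S=\prod_{i\in S}x_i$ with the set $S\subseteq\{0,\dots,n-1\}$. A nonempty set $M$ of monomials spans the code $C(M)$. It is \emph{decreasing} if it is closed under deleting a variable and under replacing a variable by an absent one of smaller index.

Throughout, $M$ is decreasing, $r$ is its largest degree, $d=2^{n-r}$ is the minimum distance, and $A_d$ is the number of codewords of weight $d$. A \emph{flat} is an affine subspace. We have $C(M)\subseteq RM(r,n)$. The words of weight $d$ in $RM(r,n)$ are the flats of size $d$ \cite{ms}, and all heavier words have weight at least $3d/2$ \cite{kt}.

\subsection{Affine Automorphisms}
Let $GA(n)$ be the group of invertible maps $g(x)=\bm Ax+\bm b$. A \emph{stage permutation} is a permutation of the $n$ coordinates. Split the variables, from $x_0$ upward, into consecutive blocks of sizes $s=(s_1,\dots,s_l)$. The group $BLTA(s,n)$ consists of the maps whose matrix is block lower-triangular, and LTA is the case $s=(1,\dots,1)$. By \cite{blta,li}, the affine automorphism group of $C(M)$ equals $BLTA(s,n)$ for some $s$.

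\subsection{Permutation-Based SC Decoding}
An \emph{ensemble} is a nonempty set $\cE\subseteq GA(n)$. For $g\in\cE$, let $M_g$ be the set of monomials that occur in some $c\circ g$ with $c\in C(M)$. They have degree at most $r$. For an automorphism $M_g=M$, and for a stage permutation $M_g$ is the permuted information set.

Branch $g$ applies the SC decoder of $C(M_g)$ to the permuted received word and permutes the result back. Outputs outside $C(M)$ are dropped, and the most likely remaining output is returned. An empty list counts as an error. The block error probabilities of this decoder and of ML decoding are $P_\cE$ and $P_{\rm ML}$. The check operation $\boxplus$ may be the exact rule or the min-sum rule.

Except in Section III-F, the channel is the binary-input Gaussian channel with SNR $\gamma=E_s/N_0$. By symmetry the zero word is sent. The log-likelihood ratios $\lambda_x$ are then independent with law $\mathcal N(4\gamma,8\gamma)$, and ties have probability zero. We put
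\[
\lambda(T)=\sum_{x\in T}\lambda_x,\qquad q=Q(\sqrt{2d\gamma}).
\]
Thus $\Pr(\lambda(T)\le0)=q$ when $|T|=d$.

\section{Analysis on the Error Probability of PSC Decoding}
\subsection{Notations and Definitions}
The \emph{flag} of $g$ is the chain $V_0\subset\dots\subset V_n$, where $V_a$ is spanned by the last $a$ columns of $\bm A$. The flag of the identity is called \emph{standard}.

Form a binary tree whose nodes at height $a$ are the cosets of $V_a$. Given $S$, let leaf $x$ have value $\lambda_x$. A node at height $a$ combines the values of its children by $\boxplus$ if $n-a\in S$, and by $+$ otherwise. The root value $\Lambda_S$ is the SC decision value for $x_S$ when all earlier decisions are zero. So branch $g$ is correct if and only if $\Lambda_S>0$ for all $S\in M_g$.

Start at the root, and keep one child of each kept $\boxplus$ node and both children of each kept $+$ node. The set $T$ of kept leaves is a \emph{$g$-pattern of type $S$}. It has size $2^{n-|S|}$. Equivalently, a nonempty set $T$ is a $g$-pattern if and only if
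\begin{equation}\label{ratio}
|T+V_a|/|T+V_{a-1}|\in\{1,2\},\qquad 1\le a\le n,
\end{equation}
and $n-a\in S$ exactly when the ratio is $2$. In other words, for $u\in V_a\setminus V_{a-1}$ the set $T+V_{a-1}$ equals its translate by $u$ or is disjoint from it. Patterns of a subtree are defined in the same way.

Let $\cT_g$ be the set of $g$-patterns with type in $M_g$. Their sizes are powers of two and at least $d$. Define
\[
\cB(\cE)=\Big\{T\in\bigcap_{g\in\cE}\cT_g:|T|=d\Big\},\qquad B(\cE)=|\cB(\cE)|.
\]

A flat is a pattern for every flag. A flat of standard type $S$ has indicator $\prod_{i\in S}(x_i+\psi_i)$, where $\psi_i$ is affine in the $x_j$ with $j<i$ and $j\notin S$. This polynomial contains $x_S$ and is an LTA image of $x_S$. Hence a flat is a codeword if and only if its standard type is in $M$, as in \cite{bardet}. It also follows that $\cB(\cE)$ contains all codewords of weight $d$.

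The \emph{leading vector} $u_g(H)$ of a subspace $H\ne0$ is the unique nonzero vector of $V_a\cap H$, where $a$ is least with $V_a\cap H\neq0$. The direction space of a flat $F$ is denoted by $F^0$. The constants $c_0,c_1>0$ and all implied constants are absolute.

\subsection{The Error Coefficient of an Ensemble}
\begin{theo}\label{coef}
For every decreasing monomial code and every ensemble, $P_\cE/q\to B(\cE)$ as $\gamma\to\infty$. Moreover, $P_\cE\ge(1-e^{-c_1\gamma})B(\cE)q$ for all $\gamma\ge c_0n$.
\end{theo}

For one SC decoder of $RM(r,n)$, the type $\{n-r,\dots,n-1\}$ alone contributes $2^{rd}$ patterns. The proof uses three lemmas.

\begin{Le}\label{node}
If a node has value $v$, then $e^{-v}\le\sum_Te^{-\lambda(T)}$, summed over the patterns of its subtree. If it is a $\boxplus$ node whose children have values $v_1,v_2$, then $v\le v_1+e^{-v_1-v_2}$.
\end{Le}
\begin{proof}
Put $z_i=e^{-v_i}$. At a $+$ node, $e^{-v}=z_1z_2$. At a $\boxplus$ node, $e^{-v}$ equals $(z_1+z_2)/(1+z_1z_2)$ for the exact rule and $\max(z_1,z_2)/\max(1,z_1z_2)$ for min-sum. Both lie between $z_1/(1+z_1z_2)$ and $z_1+z_2$. The lower bound gives the second claim, and the upper bound gives the first by induction.
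\end{proof}

For $|T|=d$, the density of $\lambda(T)$ is $p_0\exp(v/2-v^2/(16d\gamma))$ with $p_0=e^{-d\gamma}/\sqrt{16\pi d\gamma}$. Let $\gamma\ge1$. Integration over $[-1,0]$ gives $q\ge p_0/2$. Hence, for $0\le\tau\le1$ and $v\ge0$,
\begin{equation}\label{gauss}
\begin{gathered}
e^{-d\gamma}=O(\sqrt{\gamma N})\,q,\qquad \Pr(|\lambda(T)|\le\tau)\le7\tau q,\\
\Pr(\lambda(T)\le-v)\le e^{-v/2}q.
\end{gathered}
\end{equation}

\begin{Le}\label{lower}
Let $\gamma\ge8n$ and $\xi=10Ne^{-\gamma/64}$. Then $P_\cE\ge(1-\xi)B(\cE)q$ and $P_{\rm ML}\ge(1-\xi)A_dq$.
\end{Le}
\begin{proof}
For $|T|=d$, let $G_T$ be the event that $\lambda(T)<-e^{-\gamma}$, that $|\lambda_x|\le\gamma$ on $T$, and that $\lambda_x\ge3\gamma$ outside $T$. These events are disjoint.

The differences $\lambda_x-\lambda(T)/d$, $x\in T$, are independent of $\lambda(T)$. Each exceeds $\gamma/2$ in absolute value with probability at most $2e^{-\gamma/64}$. Also $\Pr(\lambda_x<3\gamma)\le e^{-\gamma/16}$. By \eqref{gauss}, $\lambda(T)$ lies in $[-\gamma/2,-e^{-\gamma})$ with probability at least $(1-e^{-\gamma/4}-7e^{-\gamma})q$. Thus $\Pr(G_T)\ge(1-\xi)q$.

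If $T$ is a codeword, ML decoding fails on $G_T$. It remains to show that branch $g$ fails on $G_T$ when $T\in\cT_g$. Let $S$ be the type of $T$. At a kept $\boxplus$ node, let $v_1$ be the value of the kept child and $v_2$ that of the other child, which does not meet $T$. Each child has at most $N^m$ patterns, where $m$ is their common size. Lemma~\ref{node} gives
\[
e^{-v_1-v_2}\le(Ne^{\gamma})^m(Ne^{-3\gamma})^m\le N^2e^{-2\gamma}.
\]
There are fewer than $N$ such nodes. By the second part of Lemma~\ref{node}, $\Lambda_S\le\lambda(T)+N^3e^{-2\gamma}<0$.
\end{proof}

For the upper bound, fix $g_0\in\cE$ and define
\begin{align*}
\sigma(T)&=\max_{g\in\cE}\ \min_{T'\in\cT_g}|T\sd T'|,\\
R&=\sum_{T\in\cT_{g_0}\setminus\cB(\cE)}e^{-\gamma(|T|-d)/2-\gamma\sigma(T)/8}.
\end{align*}

\begin{Le}\label{upper}
Let $\gamma\ge8n$, $0<\tau\le1/4$ and $B=B(\cE)$. Then
\[
\frac{P_\cE}{q}\le(1+28\tau)B+O(\sqrt{\gamma N})\,\tau^{-1/4}\big(R+BNe^{-\gamma/4}\big).
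\]
\end{Le}
\begin{proof}
Let $X_g=\sum_{T\in\cT_g}e^{-\lambda(T)}$, and let $\Omega$ be the event that $X_g\ge1$ for all $g\in\cE$. By Lemma~\ref{node}, an error requires $\Omega$ or a nonzero codeword $c$ with $\lambda(c)\le0$. Codewords of weight $w\ge3d/2$ contribute at most $\sum_wN^we^{-w\gamma}\le2Ne^{-\gamma/3}e^{-d\gamma}$.

The event that $\lambda(T)\le4\tau$ for some $T\in\cB(\cE)$ has probability at most $(1+28\tau)Bq$, and it covers the codewords of weight $d$. Suppose it does not occur and $\Omega$ does. Write $X_{g_0}=Y+Y'$, where $Y$ is the sum over $\cB(\cE)$. Each term of $Y$ is at most $e^{-4\tau}\le1-2\tau$. So either $Y'\ge\tau$, or $Y>1-\tau$ and
\begin{equation}\label{pairs}
\sum_{T\ne T'\in\cB(\cE)}e^{-\lambda(T)-\lambda(T')}\ge Y(Y-1+2\tau)\ge\tau/2.
\end{equation}

We bound both events by Markov's inequality for the fourth root, which is subadditive. Since $\Ex e^{-\lambda_x/2}=e^{-\gamma}$ and $\Ex e^{-\lambda_x/4}=e^{-3\gamma/4}$,
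\[
\Ex\,e^{-(\lambda(T)+\lambda(T'))/4}=e^{-\gamma(|T|+|T'|)/2-\gamma|T\sd T'|/4}.
\]
The sum of $z^{|T\sd T'|}$ over all sets $T'$ is $(1+z)^N$. Hence \eqref{pairs} has probability $O(\tau^{-1/4}BNe^{-\gamma/4})e^{-d\gamma}$.

For each $T$ in the sum $Y'$, choose $g$ attaining $\sigma(T)$ and use $1_\Omega\le X_g^{1/4}$. This gives
\[
\Ex[e^{-\lambda(T)/4}1_\Omega]\le e^{-\gamma(|T|+d)/2-\gamma\sigma(T)/8}(1+e^{-\gamma/8})^N.
\]
Therefore $\Pr(\Omega,\,Y'\ge\tau)=O(\tau^{-1/4}R)e^{-d\gamma}$. Now apply \eqref{gauss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{coef}]
The lower bound follows from Lemma~\ref{lower}. Every term of $R$ has $|T|\ge2d$ or $\sigma(T)\ge1$, so $R\le2^Ne^{-\gamma/8}$. Take $\tau=e^{-\gamma/8}$ in Lemma~\ref{upper} and let $\gamma\to\infty$.
\end{proof}

\subsection{A Universal Ensemble with ML Performance}
\begin{theo}\label{main}
For every $n$ there is an ensemble $\cE_n$ of $O(n^3)$ linear maps such that, for every decreasing monomial code of length $2^n$ and every $\gamma\ge c_0n$,
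\[
(1-e^{-c_1\gamma})A_dq\le P_{\rm ML}\le P_{\cE_n}\le(1+e^{-c_1\gamma})A_dq.
\]
\end{theo}

Call a list $\cG_m$ of invertible $m\times m$ matrices \emph{balanced} if, for every subspace $H\ne0$ of $\F^m$ and every nontrivial character $\chi$ of $H$,
\begin{equation}\label{bal}
\Big|\Ex_{g\in\cG_m}\chi(u_g(H))+\frac1{|H|-1}\Big|\le\frac1{50}.
\end{equation}
For a uniformly random matrix, $u_g(H)$ is uniform on $H\setminus\{0\}$, so $\chi(u_g(H))$ has mean $-1/(|H|-1)$. There are at most $2^{m^2+m}$ pairs $(H,\chi)$. By Hoeffding's inequality, $5000(m^2+2m+2)$ random matrices are balanced with probability at least $1-2^{-m-1}$. Fix such a list for each $m$ and set
\[
\cE_n=\{\bm I_n\}\cup\{\operatorname{diag}(\bm A,\bm I_{n-m}):\bm A\in\cG_m,\ 1\le m\le n\}.
\]

To reach $\gamma=O(n)$ we must control the sets that are only close to a pattern of every branch. Theorem~\ref{main} thus reduces to the following statement.

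\begin{theo}\label{stab}
Let $T\subseteq\F^n$ be a standard pattern and $0\le\eta\le10^{-3}$. Suppose that each $g\in\cE_n$ has a $g$-pattern $T_g$ with $|T\sd T_g|\le\eta|T|$. Then there is a flat $F$ with $|F|=|T|$ and $|T\setminus F|\le5\eta|T|$.
\end{theo}

Both proofs use the next lemma.

\begin{Le}\label{type}
Let $T,T'$ be patterns for the same flag with $|T\sd T'|\le\eta|T|$ and $\eta<1/2$. Then they have the same type, and their images modulo $V_1$ satisfy the same inequality.
\end{Le}
\begin{proof}
Let $V_1=\{0,u\}$. If just one of the sets is invariant under $u$, they differ on every coset of $V_1$ that meets $T$, so $|T\sd T'|\ge|T|/2$. If both are invariant, projection halves $|T|$ and $|T\sd T'|$. If neither is, it preserves $|T|$ and does not increase $|T\sd T'|$. Induction gives equality of the types.
\end{proof}

\begin{proof}[Proof that Theorem~\ref{stab} implies Theorem~\ref{main}]
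Take $g_0=\bm I_n$ and $T\in\cT_{g_0}$ of size $d$. We claim that some codeword $F$ of weight $d$ satisfies
\[
|T\sd F|\le2000\,\sigma(T).
\]
If $\sigma(T)>d/1000$, any such codeword will do. Otherwise Theorem~\ref{stab} gives a flat $F$ with $|T\sd F|\le10\sigma(T)<d/2$. By Lemma~\ref{type} it has the type of $T$, so it is a codeword.

The claim gives $B(\cE_n)=A_d$. Put $\kappa=1/16000$. The patterns of size $d$ contribute at most $A_d((1+e^{-\kappa\gamma})^N-1)$ to $R$. The others have $|T|-d\ge|T|/2$ and contribute at most $(1+e^{-\gamma/4})^N-1$. For large $c_0$ we get $R=O(A_dNe^{-\kappa\gamma})$. Lemma~\ref{upper} with $\tau=e^{-\kappa\gamma}$ yields
\[
P_{\cE_n}\le\big(1+O(\sqrt\gamma\,N^{3/2}e^{-3\kappa\gamma/4})\big)A_dq.
\]
With Lemma~\ref{lower}, this proves the theorem for $c_1=\kappa/2$ and large $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stab}]
We use induction on $n$. Put $t=|T|$. A single point is a flat, so assume $t\ge2$. Pattern sizes are powers of two, hence $|T_g|=t$ and $|T\setminus T_g|\le\eta t/2$.

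Delete the last coordinate. By Lemma~\ref{type}, the image of $T$ satisfies the hypothesis for $\cE_{n-1}$. Let $H$ be the preimage of the flat given by induction. Then $|T\setminus H|\le5\eta t$. If $T$ is invariant under the last unit vector, take $F=H$. Otherwise $|H|=2t$, and we find $F$ in two steps. All averages are over $g\in\cG_n$.

\emph{Step 1: a nearby flat.} We adapt the small-bias linearity test of \cite{bsvw}. Let $f=1$ on $T\cap H$ and $f=-1$ on $H\setminus T$. After choosing an origin in $H$, put
\[
\rho(u)=\frac1{|H|}\sum_{x\in H}f(x)f(x+u)=\sum_\chi\hat f(\chi)^2\chi(u).
\]
Let $u=u_g(H^0)\in V_a\setminus V_{a-1}$ and $D=(T_g+V_{a-1})\cap H$. A coset of $V_{a-1}$ meets $H$ at most once, so $|D|\le t$. Also $D\supseteq T\cap T_g\cap H$. Therefore
\[
|D|\ge(1-6\eta)t,\qquad |D\sd(T\cap H)|\le6\eta t.
\]
By \eqref{ratio}, $D+u$ equals $D$ or is disjoint from it. With $D$ in place of $T\cap H$, the value $\rho(u)$ would thus be $1$ or at most $-1+12\eta$. Changing one point changes $\rho(u)$ by at most $2/t$. Hence $|\rho(u)|\ge1-24\eta$.

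By \eqref{bal} and Parseval's identity,
\[
1-48\eta\le\Ex\rho(u_g(H^0))^2\le\max_\chi\hat f(\chi)^2+0.02.
\]
So $|\hat f(\chi)|\ge0.93$ for some $\chi$. This character is nontrivial, because the mean of $f$ is at most $5\eta$ in absolute value. Thus $f$ differs from $\chi$ or $-\chi$ in at most $0.07t$ points. We obtain a hyperplane $F$ of $H$ with
\[
k:=|F\setminus T|=|T\setminus F|\le0.07t.
\]

\emph{Step 2: restoring the constant.} Let $Y=F\setminus T$ and $X=T\setminus F$. Now take $u=u_g(F^0)\in V_a\setminus V_{a-1}$. The set $T_g$ contains more than half of $F$, so it contains two points that differ by $u$. Hence $T_g+V_{a-1}$ is invariant under $u$.

Consider $y\in Y$ with $y+u\notin Y$. Either $y+u\in T\setminus T_g$, or $T_g$ has a point $x$ in $y+V_{a-1}$. That coset meets $F$ only in $y$. So $x$ lies in $T_g\setminus T$ or in $X$, and different $y$ give different $x$. Consequently
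\begin{equation}\label{holes}
|Y\setminus(Y+u)|\le\eta t+|X\cap(F+V_{a-1})|.
\end{equation}

Expanding $1_Y$ in characters and using \eqref{bal}, we find $\Ex|Y\cap(Y+u)|\le(k/t+0.02)k$. So the left side of \eqref{holes} has mean at least $0.91k$.

For $x\in X$, let $H_x$ be the direction space of the flat spanned by $F$ and $x$. It has at least four elements and contains $F^0$ as a hyperplane. If $x\in F+V_{a-1}$, then $V_{a-1}\cap H_x\ne0$, while $V_{a-1}\cap F^0=0$. Hence $u_g(H_x)\notin F^0$. By \eqref{bal}, this has probability at most $2/3+0.01$.

Averaging \eqref{holes} gives $0.91k\le\eta t+0.68k$, so $k\le5\eta t$.
\end{proof}

\subsection{The Complete Affine Automorphism Group}
Let $BLTA(s,n)$ be the affine automorphism group of $C(M)$. The \emph{degree vector} $(r_1,\dots,r_l)$ of a monomial counts its variables in each block. Permutations within blocks are automorphisms, so membership in $M$ depends only on this vector. Let $\mathcal R$ be the set of degree vectors of the monomials of degree $r$ in $M$. For such a vector put $k_t=\sum_{j<t}(s_j-r_j)$. Square brackets denote Gaussian binomial coefficients.

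\begin{theo}\label{aut}
The minimum of $B(\cE)$ over all ensembles of affine automorphisms is
\[
B^*=\sum_{\mathcal R}\prod_{t=1}^l\gb{s_t}{r_t}2^{\,r_t2^{k_t}}.
\]
It is attained by the whole group and by a subset of size $O(n^3)$. For these ensembles $P_\cE/P_{\rm ML}\to B^*/A_d$ as $\gamma\to\infty$, where
\[
A_d=\sum_{\mathcal R}\prod_{t=1}^l\gb{s_t}{r_t}2^{\,r_t(k_t+1)}.
\]
The limit is $1$ if and only if every vector in $\mathcal R$ has $k_t\le1$ whenever $r_t>0$.
\end{theo}

\begin{Le}\label{sep}
If two subspaces $D,D'$ of $\F^m$ have the same type for every $g\in\cE_m$, then $D=D'$.
\end{Le}
\begin{proof}
By induction they have the same image when the last coordinate is deleted. Let $H$ be its preimage. Either $D=D'=H$, or both are hyperplanes of $H$. The type of $D$ determines all the numbers $\dim(D\cap V_a)$. So $u_g(H)\in D$ if and only if $u_g(H)\in D'$. If $D\ne D'$, the product of the characters with kernels $D$ and $D'$ is nontrivial and equals $1$ at every $u_g(H)$. This contradicts \eqref{bal}.
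\end{proof}

\begin{proof}[Proof of Theorem~\ref{aut}]
Let $z$ be the restriction of a point of $T$ to blocks $1,\dots,t-1$. Its \emph{fibre} $T_{t,z}\subseteq\F^{s_t}$ is the set of values taken in block $t$ by the points of $T$ with prefix $z$.

For $g\in BLTA(s,n)$, each ratio in \eqref{ratio} is a weighted mean of the corresponding ratios for the fibres in one block. Those ratios lie in $[1,2]$. Hence $T$ is a $g$-pattern if and only if, for each $t$, all fibres $T_{t,z}$ are patterns of one common type for the $t$-th diagonal block of $g$.

Call a nonempty $T$ \emph{regular} if, for each $t$, its fibres are cosets of a single subspace $D_t$. A regular set is a pattern for every $g$ in the group, with degree vector given by $r_t=s_t-\dim D_t$. So the regular sets with vector in $\mathcal R$ belong to $\cB(\cE)$ for every ensemble of affine automorphisms.

Conversely, take the block diagonal matrices that have an element of $\cE_{s_t}$ in one block $t$ and identities elsewhere. There are $O(n^3)$ of them. If $T$ is a pattern for all of them, its fibres are flats by Theorem~\ref{stab} with $\eta=0$. Within a block they are parallel by Lemma~\ref{sep}. So $T$ is regular.

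To count regular sets block by block, choose $D_t$ and then one of its $2^{r_t}$ cosets for each of the $2^{k_t}$ prefixes. This gives $B^*$. The flats are the regular sets in which each coset depends affinely on the prefix, which gives $A_d$. Finally, $2^k\ge k+1$ with equality only for $k=0,1$. The limit follows from Theorems~\ref{coef} and~\ref{main}.
\end{proof}

For example, the $(256,128)$ decreasing code generated by $x_5x_6x_7$ and $x_1x_2x_6x_7$ has $s=(3,5)$ \cite{ye} and $\mathcal R=\{(2,2),(3,1)\}$. Here $B^*=A_d=69936$. The $(128,60)$ code generated by $x_2x_5x_6$ has $s=(3,4)$ and $\mathcal R=\{(1,2),(2,1),(3,0)\}$. Here $B^*=127128$ and $A_d=33048$. At high SNR, every ensemble of affine automorphisms of this code loses a factor above $3.8$.

\subsection{Limits on Ensembles and on the SNR}
\begin{theo}\label{lim}
Consider $RM(r,n)$ with $1\le r\le n-1$.
\begin{enumerate}
\item Every ensemble of $L$ affine maps has $B(\cE)\ge2^{2d/4^L}$.
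\item The set of all stage permutations has $B(\cE)=A_d$. However, there is $\alpha>0$ such that for $r=\lfloor n/2\rfloor$ and large $n$, any $N^{1/5}$ or fewer stage permutations have $B(\cE)\ge2^{N^\alpha}$.
\item Fix $\delta>0$ and let $n\to\infty$ with $\delta n\le r\le(1-\delta)n$. If $\gamma\ge(1+\delta)r\ln2$, the SC error probability tends to $0$. If $\gamma\le(1-\delta)r\ln2$, then $P_\cE\to1$ for all $\cE\subseteq GA(n)$.
\end{enumerate}
\end{theo}

Since $A_d\le2^{n^2+n}$, a bounded limiting ratio to ML needs at least $(n-r)/2-O(\log n)$ branches. Part 2 separates stage permutations from general linear maps exponentially. Part 3 is in the spirit of \cite{iu2}. As $P_{\rm ML}\to0$ for RM codes at every rate below capacity \cite{as}, it shows that the order $n$ of the SNR in Theorem~\ref{main} cannot be lowered.

\begin{proof}
\emph{Part 1.} Fix a subspace $H$ of size $2d$. For each branch, choose a basis $u_1,u_2,\dots$ of $H$ whose initial segments span the spaces $V_a\cap H$. For a random nonzero linear form $\psi$ on $H$, the first index $j$ with $\psi(u_j)=1$ has mean below $2$. So for some $\psi$, the vectors $u_1,\dots,u_j$ of all branches span a space $U$ of dimension at most $2L$.

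For any Boolean function $\varphi$ on $H/U$, let $T=\{x\in H:\psi(x)=\varphi(x)\}$. In each branch, $T$ is invariant under $u_1,\dots,u_{j-1}$, and $T+u_j=H\setminus T$. Since
\[
|T+V_a|=|T+(V_a\cap H)|\cdot|V_a|/|V_a\cap H|,
\]
condition \eqref{ratio} holds. This gives $2^{|H/U|}$ common patterns of size $d$.

\emph{Part 2.} The first claim is a form of the fact that binary almost affine codes are affine \cite{sa}. To see it here, repeat the induction for Theorem~\ref{stab} with $\eta=0$. In Step 1 we have $D=T$, so $f(\cdot+u)=\pm f$ for every leading vector $u$ of $H^0$. A nonzero vector of minimal support is the leading vector for an order that processes its support first. Such vectors span $H^0$. So $\pm f$ is a character and $T$ is a flat.

For the second claim, let $m=\lceil\alpha n\rceil$ and $b=r+m-1$. For small $\alpha$, the Gilbert-Varshamov bound gives a linear $[b,m,\Delta]$ code $K$ with $\Delta/b$ as close to $1/2$ as we wish. Then $(n/b)^\Delta>N^{1/5}$. A random set $I$ of $b$ coordinates contains the first $\Delta$ coordinates processed by a given branch with probability at most $(b/n)^\Delta$. Choose $I$ so that this happens for no branch.

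For any $\varphi:K\to\F$, put
\[
T=\Big\{x:x_I\in K,\ \sum_{i\notin I}x_i=\varphi(x_I)\Big\},
\]
where $x_I$ is the restriction of $x$ to $I$. Then $|T|=d$. Suppose that a branch first processes a coordinate outside $I$ at step $j\le\Delta$. No two points of $T$ differ by a vector of $V_j$, and $T+V_j$ is a flat. So \eqref{ratio} holds, and $B(\cE)\ge2^{2^m}$.

\emph{Part 3.} A type in $M$ whose patterns have size $w\geq d$ has at most $2^{rw}$ of them. Lemma~\ref{node} and Markov's inequality for the square root bound the SC error probability by $N(2^re^{-\gamma})^d$. This proves the first claim.

For the second, note that every branch begins by decoding $RM(3,n-r+3)$, of dimension $k\ge(\delta n)^3/6$. The inputs are independent, and each is the $\boxplus$ of $2^{r-3}$ channel values. Let $p=Q(\sqrt{2\gamma})$. The law of $\lambda_x$ has a sign-symmetric component of mass $2p$, and $\boxplus$ is odd in each argument. So the law of an input is within total variation distance $(1-2p)^{2^{r-3}}$ of its negative. For large $n$ this is at most $1/N$, because $p\ge2^{-(1-\delta)r-O(\log r)}$.

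The $2^k$ decision regions are disjoint. By symmetry they have equal probability under the corresponding sign changes of the inputs. Integrating the pointwise maximum of these laws bounds that probability by $2^{-k}(1+1/N)^N$. There are at most $2^{n^2+n}$ branches, so the probability that any is correct tends to $0$.
\end{proof}

\subsection{The Erasure Channel}
On the erasure channel with erasure probability $\varepsilon$, a branch gives up when an information bit is erased. This happens exactly when a member of $\cT_g$ is fully erased. PSC decoding fails when all branches give up. ML decoding is ambiguous with probability at least $\varepsilon^d$, whereas SC decoding of $RM(r,n)$ fails with probability at least $(1-(1-\varepsilon)^{2^r})^d$. For fixed $r$, no low-noise assumption is needed to close this gap in the exponent.

\begin{theo}\label{bec}
Fix $r\geq1$ and $\varepsilon,\delta\in(0,1)$. There is $L=L(r,\varepsilon,\delta)$ such that, for all large $n$, some $L$ stage permutations give failure probability at most $\varepsilon^{(1-\delta)d}$ for every decreasing monomial code of length $2^n$ and largest degree $r$.
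\end{theo}

\begin{Le}\label{prod}
Let the leaves of a tree with $a$ levels of $\boxplus$ nodes be erased independently. Suppose that each pattern has at least $h$ leaves whose erasure probability is at most $1-\beta$. Then the root is erased with probability at most $(1-\beta^{2^a})^h$.
\end{Le}
\begin{proof}
Use induction, with $h$ equal to the least number of such leaves in a pattern. At a $+$ node the probabilities multiply and the values of $h$ add. At a $\boxplus$ node $h$ is the smaller value, and $2z^h-z^{2h}\le(2z-z^2)^h$ for $0\le z\le1$, because $z^h+(2-z)^h\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bec}]
Take a small $\beta<1-\varepsilon$ and put $\zeta=\beta2^{-r}$. Choose $J$, then $m$, then $L$ so that, with $\tau=\zeta/m$,
\begin{gather*}
(J+1)^r(1-\beta^{2^r})^{\beta2^{J-r}}\le\zeta,\\
\sqrt{2^J/m}\le\zeta,\qquad(1-\tau^{2^J-1})^L\le1/2.
\end{gather*}
For $n\ge LJ$, let the $L$ branches begin with disjoint sets of $J$ coordinates. The nodes at height $J$ of branch $j$ are called \emph{$j$-cells}. The $L$ cells $K_1(x),\dots,K_L(x)$ through a point $x$ meet only in $x$. Let $X$ be the vector of erasure indicators conditioned on failure.

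We first make $X$ nearly independent inside cells by the pinning argument of \cite{mon,rt}. Take $m$ independent random sets, independent of $X$, each containing every point independently with probability $\tau$. Let $\Pi_i$ be the union of the first $i$. The numbers
\[
h_i=\Ex\sum_xH(X_x\mid X_{\Pi_i\setminus x})
\]
are nonincreasing and lie in $[0,N]$. So $h_i-h_{i+1}\le N/m$ for some $i<m$. Put $\Pi=\Pi_i$.

With probability at least $1/2$, the next random set contains $K_j(x)\setminus x$ for some $j$. A random choice among these $j$ is uniform on $\{1,\dots,L\}$. Hence some $j$ satisfies
\[
\Ex\sum_xI(X_x;X_{K_j(x)\setminus x}\mid X_\Pi)\le2N/m,
\]
where the terms with $x\in\Pi$ vanish. By the chain rule and Pinsker's inequality, the law of a $j$-cell given $X_\Pi$ is on average within total variation distance $\zeta$ of the product of its marginals.

Let $p_x=\Pr(X_x=1\mid X_\Pi)$ and $\Phi=\{x:p_x>1-\beta\}$. Call a $j$-cell $K$ \emph{exceptional} if its subtree has a fully erased pattern $T'$, with at most $r$ levels of $\boxplus$ nodes, such that $|\Phi\cap K|\le(1-\beta)|T'|$. There are at most $(J+1)^r$ types for $T'$. By Lemma~\ref{prod}, the expected fraction of exceptional cells is at most $2\zeta$. On average they contain at most $2\beta d$ points.

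Branch $j$ gives up, so it has a fully erased pattern of size at least $d$. Its nonempty intersections with the $j$-cells are patterns of their subtrees. Summing over the cells that are not exceptional gives $\Ex|\Phi|\ge(1-3\beta)d$. Also $\Ex|\Pi|\le\beta d$.

Finally, $-\ln P_\cE$ is the divergence of the law of $X$ from the product law of the channel. By the chain rule and superadditivity,
\[
-\ln P_\cE\ge\Ex\sum_{x\notin\Pi}D(p_x\|\varepsilon)\ge(1-4\beta)\,d\,D(1-\beta\|\varepsilon),
\]
where $D$ is the binary divergence. For small $\beta$ this is at least $(1-\delta)d\ln(1/\varepsilon)$.
\end{proof}

\section{Conclusion}
On the Gaussian channel with SNR at least a constant times $\log N$, a fixed set of $O(\log^3N)$ permuted SC decoders matches the ML error probability of every decreasing monomial code up to a factor $1+o(1)$. Affine automorphisms alone reach ML in the high-SNR limit exactly under the condition of Theorem~\ref{aut}, which can be read off the information set. Our constants are large and the ensemble is chosen at random, so the results do not predict the ensemble size needed at practical SNR. Explicit ensembles, the gap between $n$ and $n^3$ branches, and the binary symmetric channel remain open.

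\end{document}
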